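# THE EMBEDDING CURVES OF A SCHAUDER BASIS

Claude

*Autonomous unpublished manuscript*

Gribonval and Nielsen placed the $m$-term approximation classes of a quasi-normed Schauder basis between two scales of smoothness spaces,
$$\mathcal K_s^{\tau_p}\hookrightarrow\mathcal A_s^\alpha\hookrightarrow\mathcal K_s^{\tau_q},$$
where $1/\tau_p$ and $1/\tau_q$ move along lines of slope one as $\alpha$ varies. For a general basis the optimal exponents move along two curves, a convex one $J$ for the lower embedding and a concave one $B$ for the upper embedding. We determine all pairs $(B,J)$ that occur in Hilbert space, in $\ell_r$ for $1<r\le2$, in the class of super-reflexive spaces, and in the class of all Banach spaces.

Besides the elementary and classical restrictions there is exactly one more. If the basis has an upper $\ell_p$ estimate for some $p>1$, then for $\tau\le1$ the curve $J$ is the line $1/\tau=\alpha+\beta$, where $\beta$ is the growth exponent of the best-balanced signed sums of basis vectors. Without such an estimate this can fail. We also obtain a non-democratic basis of Hilbert space for which Stechkin's characterization holds for all $\alpha$ and $s$, although none of its greedy classes equals the corresponding approximation class.

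*Key words and phrases:* best $m$-term approximation, Schauder basis, approximation class, Jackson inequality, Bernstein inequality, vector balancing.

## 1. Introduction

Let $X$ be a complex Banach space with a Schauder basis $\mathcal S=\{g_k\}_{k\ge1}$. Bases are always quasi-normed, that is, $\|g_k\|\asymp1$. Write $f=\sum_kc_k(f)g_k$, let $\Sigma_m$ be the set of vectors with at most $m$ non-zero coefficients, and put $\sigma_m(f)=\operatorname{dist}(f,\Sigma_m)$. For $\alpha,\tau>0$ and $0<s\le\infty$, the approximation class $\mathcal A_s^\alpha$ and the smoothness space $\mathcal K_s^\tau$ consist of those $f\in X$ for which, respectively,
$$\|f\|+\|\{\sigma_m(f)\}_{m\ge1}\|_{\ell_{1/\alpha,s}}\qquad\text{and}\qquad\|\{c_k(f)\}\|_{\ell_{\tau,s}}$$
are finite. For an orthonormal basis, Stechkin [21] and DeVore and Temlyakov [8] proved that
$$\mathcal A_s^\alpha=\mathcal K_s^\tau,\qquad 1/\tau=\alpha+1/2.\tag{1}$$
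Equalities between such spaces include equivalence of quasi-norms. Gribonval and Nielsen extended (1) as follows.

**Theorem 1.1** ([11]). *Suppose that $1\le p\le q\le\infty$ and*
$$\|\{c_k(f)\}\|_{\ell_{q,\infty}}\lesssim\|f\|\lesssim\|\{c_k(f)\}\|_{\ell_{p,1}}.\tag{2}$$
*Then $\mathcal K_s^{\tau_p}\hookrightarrow\mathcal A_s^\alpha\hookrightarrow\mathcal K_s^{\tau_q}$ for all $\alpha$ and $s$, where $1/\tau_p=\alpha+1/p$ and $1/\tau_q=\alpha+1/q$.*

Let $P(\mathcal S)$ be the supremum of the $p$, and $Q(\mathcal S)$ the infimum of the $q$, allowed in (2). In [11, Section 4] it is shown that one point of an embedding line forces the whole line, for the upper embedding if $\mathcal S$ is quasi-greedy and for the lower embedding if $\mathcal S$ is greedy. For an arbitrary basis we consider the *embedding curves*
$$J(\alpha)=\inf\{1/\tau:\mathcal K_s^\tau\hookrightarrow\mathcal A_s^\alpha\},\qquad B(\alpha)=\sup\{1/\tau:\mathcal A_s^\alpha\hookrightarrow\mathcal K_s^\tau\},\tag{3}$$
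completed by $J(0)=1/P(\mathcal S)$ and $B(0)=1/Q(\mathcal S)$. They do not depend on $s$. Our question is: *which pairs of curves occur?*

At $\alpha=0$ the answer for Hilbert space is the theorem of V. I. and N. I. Gurariĭ [14]: the possible values are $1<P\le2\le Q<\infty$. The optimal Lorentz embeddings found since [11] are expressed through democracy functions, and their sharpness is proved for unconditional or truncation quasi-greedy bases [10, 3]; see also [4]. Their weights have the form $m^\alpha h(m)$, which again gives slope one. It is known that $J$ can bend, because Maurey's argument [18] may beat thresholding. This happens for the trigonometric system in $L_p$, $p>2$ [7], and was studied for dictionaries in [12]. We know of no earlier description of the possible curves.

For Hilbert space our answer is that $(B,J)$ occurs if and only if $B$ is concave, $J$ is convex and non-decreasing, and
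$$\alpha\le B(\alpha)\le\alpha+\tfrac12\le J(\alpha),\qquad B(0)>0,\qquad J(0)<1,\qquad J(\alpha)=\alpha+\tfrac12\ \ (\alpha\ge\tfrac12).$$
The last condition reflects Maurey's theorem. We show that a condition of the same kind holds in every Banach space as soon as $P(\mathcal S)>1$, for a different reason: a Jackson inequality forces the basis vectors to admit well-balanced signs.

Section 2 reduces (3) to two test inequalities. Section 3 proves the restriction on $J$. The classification is proved in Section 4, using finite-dimensional bases constructed in Section 5. Section 6 gives examples concerning (1).

## 2. Notations and definitions

For finite $\Lambda$ put $\mathbf 1_\Lambda=\sum_{k\in\Lambda}g_k$. A star denotes the decreasing rearrangement of the moduli of a sequence. For $\alpha,t\ge0$ consider the inequalities
$$\sigma_{m-1}(\mathbf 1_\Lambda)\le C|\Lambda|^tm^{-\alpha}\qquad(1\le m\le|\Lambda|),\tag{$\mathrm J_{\alpha,t}$}$$
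$$c_k^\star(f)\le Cn^\alpha k^{-t}\|f\|\qquad(f\in\Sigma_n,\ 1\le k\le n).\tag{$\mathrm B_{\alpha,t}$}$$

**Remark 2.1.** Each inequality survives a shift of $(\alpha,t)$ by $(\delta,\delta)$, $\delta>0$. By taking geometric means, each holds on a convex set of points $(\alpha,t)$.

**Lemma 2.1.** *Let $\alpha,t>0$ and $0<s\le\infty$. The embedding $\mathcal K_s^{1/t}\hookrightarrow\mathcal A_s^\alpha$ implies $(\mathrm J_{\alpha,t})$, and it follows from $(\mathrm J_{\alpha-\delta,t-\delta})$ for any $0<\delta<\min(\alpha,t)$. The reverse embedding is related to $(\mathrm B)$ in the same way.*

*Proof.* For necessity, use $\|\mathbf 1_\Lambda\|_{\mathcal K_s^{1/t}}\asymp|\Lambda|^t$, and $\|f\|_{\mathcal A_s^\alpha}\lesssim n^\alpha\|f\|$ on $\Sigma_n$.

By the Aoki–Rolewicz theorem, $\mathcal A^\alpha_\infty$ and $\ell_{1/t,\infty}$ have equivalent $s_0$-norms for some $s_0>0$. A finite non-negative sequence $c$ has a binary expansion $\sum_l2^{-l}\mathbf 1_{\Lambda_l}$ with $\Lambda_l\subset\{k:c_k\ge2^{-l}\}$. Hence $(\mathrm J_{\alpha,t})$ gives
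$$\Big\|\sum c_kg_k\Big\|_{\mathcal A_\infty^\alpha}^{s_0}\lesssim\sum_l\big(2^{-l}|\Lambda_l|^t\big)^{s_0}\lesssim\|c\|_{\ell_{1/t,s_0}}^{s_0}.$$
So the synthesis operator maps $\ell_{1/t,s_0}$ boundedly into $\mathcal A_\infty^\alpha$.

Similarly, $f\in\mathcal A_{s_0}^\alpha$ is a sum of vectors $f_j\in\Sigma_{2^{j+1}}$ with $\sum_j(2^{j\alpha}\|f_j\|)^{s_0}\lesssim\|f\|_{\mathcal A_{s_0}^\alpha}^{s_0}$. So $(\mathrm B_{\alpha,t})$ shows that the coefficient operator maps $\mathcal A_{s_0}^\alpha$ boundedly into $\ell_{1/t,\infty}$.

Apply these facts at $(\alpha\pm\delta,t\pm\delta)$. Real interpolation with parameters $(1/2,s)$ produces $\mathcal A_s^\alpha$ and $\ell_{1/t,s}$, whatever the secondary indices at the endpoints [17], [6, Chap. 7]. □

**Proposition 2.1.** *For $\alpha\ge0$, $J(\alpha)$ is the infimum of the $t$ satisfying $(\mathrm J_{\alpha,t})$, and $B(\alpha)$ is the supremum of the $t$ satisfying $(\mathrm B_{\alpha,t})$. The function $J$ is convex and non-decreasing, $B$ is concave, and*
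$$\alpha\le B(\alpha)\le J(\alpha)\le\alpha+1.\tag{4}$$

*Proof.* The inequalities $(\mathrm J_{\alpha,\alpha+1})$ and $(\mathrm B_{\alpha,\alpha})$ always hold, and testing $(\mathrm B_{\alpha,t})$ on $\mathbf 1_\Lambda$ gives $t\le\alpha+1$. By Remark 2.1, the infimum and supremum in question are finite convex and concave functions. In particular they are continuous for $\alpha>0$, and there Lemma 2.1 identifies them with (3).

At $\alpha=0$ the test inequalities are equivalent to the two halves of (2); for the upper half use the binary expansion again. Monotonicity of $J$ is clear. Composing the two embeddings, or the two halves of (2), gives $B\le J$. □

**Definition 2.1.** A pair $(B,J)$ of functions on $[0,\infty)$ is *admissible* if $B$ is concave, $J$ is convex and non-decreasing, and (4) holds. Then $J(\alpha)-\alpha$ is non-increasing, with a limit $\rho\in[0,1]$, and $B(\alpha)-\alpha$ is non-decreasing. Thus
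$$B(\alpha)\le\alpha+\rho\le J(\alpha).$$
We call $J$ *straight* if $J(\alpha)=\alpha+\rho$ for all $\alpha\ge1-\rho$.

An admissible $J$ is continuous, but $B$ may jump at $0$.

**Definition 2.2.** The *balancing exponent* $\beta(\mathcal S)\in[0,1]$ is the infimum of the $b\ge0$ such that
$$\min_{\pm}\Big\|\sum_{k\in A}\pm g_k\Big\|\lesssim|A|^b\qquad\text{for finite }A\subset\mathbb N.$$

Replacing the minimum by a maximum would give $1/P(\mathcal S)$.

## 3. Jackson embeddings and balancing of signs

**Theorem 3.1.** *Suppose that $P(\mathcal S)>1$, and let $\beta=\beta(\mathcal S)$. Then $J(\alpha)\ge\alpha+\beta$ for all $\alpha$, with equality for $\alpha\ge1-\beta$. In particular, $J$ is straight.*

**Remark 3.1.**

1. For $0<\tau\le1$, the theorem says that the supremum of the $\alpha$ with $\mathcal K_s^\tau\hookrightarrow\mathcal A_s^\alpha$ is $1/\tau-\beta$.
2. The upper bound is the rounding argument of Lovász, Spencer and Vesztergombi [16], applied to sparse approximation in [5, 19]. The new part is the converse. Its difficulty is that an approximant to $\mathbf 1_\Lambda$ may use any of the infinitely many vectors outside $\Lambda$, so approximants cannot simply be counted.

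We need three lemmas. The first is the known rounding step.

**Lemma 3.1.** *Let $0\le b<1$, and suppose that every $A\subset\Lambda$ has signs with $\|\sum_A\pm g_k\|\le D_1|A|^b+D_0$. For each $l\ge0$ there is $\Lambda'\subset\Lambda$ with $|\Lambda'|\le2^{-l}|\Lambda|$ and*
$$\|\mathbf 1_\Lambda-2^l\mathbf 1_{\Lambda'}\|\le2^l\big(C_bD_1(2^{-l}|\Lambda|)^b+D_0\big).$$
*If $D_0=0$, then $\sigma_{m-1}(\mathbf 1_\Lambda)\le2C_bD_1|\Lambda|m^{b-1}$ for all $m\ge1$.*

**Lemma 3.2.** *Let $\Omega=\{-1,1\}^n$, $R\ge2$ and $1\le m\le R$. For $\xi,\chi\in\Omega$ let $u_\xi,v_\chi$ be complex sequences with entries bounded by $R$, with $|\operatorname{supp}u_\xi|\le R$ and $|\operatorname{supp}v_\chi|\le m$. If*
$$\Big|\frac{\langle\xi,\chi\rangle}{n}-\operatorname{Re}\sum_ku_\xi(k)v_\chi(k)\Big|\le\frac14\qquad(\xi,\chi\in\Omega),\tag{5}$$
*then $n\le Cm\log R$, with $C$ absolute.*

**Lemma 3.3.** *Suppose that $P(\mathcal S)>1$, that $(\mathrm J_{\alpha,t})$ holds, and that $t-\alpha<b<1$. There is $C$ such that every finite set $A$ carries a vector $x\in[-1,1]^A$ with*
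$$\|x\|_1\ge|A|/12,\qquad\Big\|\sum_{k\in A}x_kg_k\Big\|\le C|A|^b.$$

*Proof of Lemma 3.1.* Balance $\Lambda$ and let $\Lambda_1$ be the smaller sign class. Then $\|\mathbf 1_\Lambda-2\mathbf 1_{\Lambda_1}\|\le D_1|\Lambda|^b+D_0$. Repeat $l$ times and sum the geometric series. For the last assertion we may assume $m\le|\Lambda|$, and we take the least $l$ with $2^{-l}|\Lambda|<m$. □

*Proof of Lemma 3.2.* The first step adapts the random sets in the Håstad–Wigderson protocol for sparse disjointness [15]. Let $\mathbb P$ be the uniform measure on $\Omega$, and put
$$W=\{k:\mathbb P(\xi:k\in\operatorname{supp}u_\xi)>1/(8m)\}.$$
Then $|W|\le8mR$. Form a random set $Z$ by selecting each index outside $W$ independently with probability $1/(8R)$, and put
$$U=\{\xi:\operatorname{supp}u_\xi\cap Z=\emptyset\},\qquad V=\{\chi:\operatorname{supp}v_\chi\subset W\cup Z\}.$$

Fix $\chi$. The event $\chi\in V$ has probability at least $(8R)^{-m}$. Conditionally on it, the expectation of $\mathbb P(\Omega\setminus U)$ is at most $m/(8m)+R/(8R)=1/4$. Here the first term accounts for $\operatorname{supp}v_\chi\setminus W$ and the second for the rest of $Z$. So $\mathbb P(U)\ge1/2$ with conditional probability at least $1/2$. Averaging over $\chi$, we can fix $Z$ such that
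$$\mathbb P(U)\ge\tfrac12,\qquad\mathbb P(V)\ge\tfrac12(8R)^{-m}.$$

On $U\times V$, only indices in $W$ contribute to (5). Round the real and imaginary parts of $v_\chi|_W$ to the nearest multiples of $1/(4R^2)$. There are at most $R^{Cm}$ outcomes. Hence, with a larger $C$, the outcome is constant on some $V'\subset V$ with $\mathbb P(V')\ge R^{-Cm}$. By (5),
$$\frac{|\langle\xi,\chi-\chi'\rangle|}{n}\le\frac12+\frac{\sqrt2}{4}<1\qquad(\xi\in U,\ \chi,\chi'\in V').\tag{6}$$

Let $F$ be the set of points at Hamming distance more than $n/4$ from $V'$. If $\mathbb P(F)<1/4$, there is $\xi\in U$ with $\xi,-\xi\notin F$. Then $\langle\xi,\chi\rangle\ge n/2$ and $\langle\xi,\chi'\rangle\le-n/2$ for some $\chi,\chi'\in V'$, contrary to (6). Thus $\mathbb P(F)\ge1/4$. Concentration on the cube [22, Section 2.1] gives $\mathbb P(V')\mathbb P(F)\le e^{-n/16}$. Therefore $R^{-Cm}\le4e^{-n/16}$. □

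*Proof of Lemma 3.3.* By (4), $b>0$. It suffices to treat large $n=|A|$. Write $Tx=\sum_Ax_kg_k$ and $m=\lfloor n/\log^2n\rfloor$. For $\chi\in\{-1,1\}^A$, the vector $T\chi$ is a difference of two indicator sums, so $\sigma_m(T\chi)\lesssim n^{t-\alpha}\log^{2\alpha}n$. We can therefore choose $h_\chi\in\Sigma_m$ with
$$\|T\chi-h_\chi\|\le n^b.$$
Its coefficients $v_\chi(k)$ are $O(n)$, since the coefficient functionals are uniformly bounded.

Suppose that the conclusion fails for $A$ with $C=1$. By homogeneity,
$$\|x\|_1\le\frac n{12}\big(\|x\|_\infty+n^{-b}\|Tx\|\big)\qquad(x\in\mathbb R^A).$$
By the Hahn–Banach theorem, for each $\xi\in\{-1,1\}^A$ there are $\psi_\xi\in\mathbb R^A$ and $\phi_\xi\in X^*$, with $\|\psi_\xi\|_1\le1$ and $\|\phi_\xi\|\le1$, such that
$$\langle\xi,x\rangle=\frac n{12}\big(\langle\psi_\xi,x\rangle+n^{-b}\operatorname{Re}\phi_\xi(Tx)\big).$$
Consequently
$$\Big|\frac{\langle\xi,\chi\rangle}n-\frac{\operatorname{Re}\phi_\xi(h_\chi)}{12n^b}\Big|\le\frac16.$$

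Put $u_\xi(k)=\phi_\xi(g_k)/(12n^b)$ if $|\phi_\xi(g_k)|>n^{-3}$, and $u_\xi(k)=0$ otherwise. The discarded terms contribute $O(m/n^2)$, so (5) holds for large $n$.

Since $P(\mathcal S)>1$, we have $\|\mathbf 1_\Lambda\|\lesssim|\Lambda|^a$ for some $a<1$. If $\Lambda\subset\operatorname{supp}u_\xi$ is finite and the numbers $\phi_\xi(g_k)$, $k\in\Lambda$, lie in one quadrant, then
$$n^{-3}|\Lambda|\lesssim|\phi_\xi(\mathbf 1_\Lambda)|\lesssim|\Lambda|^a.$$
Hence $|\operatorname{supp}u_\xi|\lesssim n^{3/(1-a)}$. Lemma 3.2 applies with $R$ a fixed power of $n$, and gives $n\lesssim m\log n$. This is false for large $n$. □

*Proof of Theorem 3.1.* We have $\beta\le1/P(\mathcal S)<1$. For $\beta<b<1$, Lemma 3.1 gives $(\mathrm J_{1-b,1})$. By Remark 2.1, $J(\alpha)\le\alpha+\beta$ for $\alpha\ge1-\beta$.

For the converse, assume $(\mathrm J_{\alpha,t})$ and let $t-\alpha<b<1$. We show that $\beta\le b$, by partial colouring in the sense of [20]. Let $|A|=n$ and $y\in[-1,1]^A$. With $T$ as above, let $h$ minimize
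$$\Phi(h)=\|T(h-y)\|+\Gamma\sum_{k\in A}\sqrt{1-h_k^2}$$
over $[-1,1]^A$. Here $\Gamma=Dn^{b-1}$, and $D$ is a large constant. Comparison with $h=y$ gives $\|T(h-y)\|\le Dn^b$.

For $\varepsilon=2^{-l-1}$, $l\ge0$, put
$$A_l=\{k:\varepsilon<1-|h_k|\le2\varepsilon\},\qquad n_l=|A_l|.$$
Take $x$ from Lemma 3.3 for $A_l$, so that $\|x\|_2^2\ge n_l/144$. Both points $h\pm\varepsilon x$ lie in the cube. For $k\in A_l$, the second derivative of $\sqrt{1-v^2}$ is at most $-(6\varepsilon)^{-3/2}$ between $h_k-\varepsilon x_k$ and $h_k+\varepsilon x_k$. Minimality gives
$$0\le\frac{\Phi(h+\varepsilon x)+\Phi(h-\varepsilon x)}2-\Phi(h)\le C\varepsilon n_l^b-C^{-1}\Gamma\varepsilon^{1/2}n_l.$$
Thus $n_l\le n\,(C^22^{-l/2}/D)^{1/(1-b)}$. For large $D$ we get $\sum_ln_l\le n/2$, so at least half of the coordinates of $h$ equal $\pm1$.

Start from $y=0$ and repeat this step on the remaining coordinates. We end with signs whose sum has norm at most $D\sum_j(2^{-j}n)^b\lesssim n^b$. □

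## 4. Classification of the embedding curves

**Theorem 4.1.** *Let $B$ and $J$ be functions on $[0,\infty)$.*

1. *They are the embedding curves of a quasi-normed Schauder basis of some Banach space if and only if $(B,J)$ is admissible and either $J(0)=1$ or $J$ is straight.*
2. *They are the embedding curves of such a basis of some super-reflexive space if and only if $(B,J)$ is admissible, $J$ is straight, $B(0)>0$ and $J(0)<1$. In that case $0<\rho<1$, and the space can be taken to be $\ell_{1/\rho}$.*
3. *For $1<r\le2$, they are the embedding curves of such a basis of $\ell_r$ if and only if the conditions in 2 hold with $\rho=1/r$.*

*In each case the basis can be chosen to satisfy $(\mathrm J_{\alpha,J(\alpha)})$ and $(\mathrm B_{\alpha,B(\alpha)})$ for all $\alpha\ge0$.*

**Remark 4.1.** Part 3 with $r=2$ is the Hilbert space statement of the introduction. We do not classify the curves of other individual spaces, such as $\ell_r$ with $r>2$.

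For the construction, fix $\rho\in[0,1]$ and put $r=1/\rho$. A *block* is a finite-dimensional normed space with an ordered basis. It has *Jackson profile* $F$ if $(\mathrm J_{\alpha,F(\alpha)})$ holds with constant $C6^\alpha$ for all $\alpha\ge0$. A *Bernstein profile* is defined in the same way. Our profiles are piecewise linear with final slope one. By Remark 2.1, they need only be checked at $0$ and at their corners.

If the norm dominates the $\ell_r$ norm of the coefficients, the block has Bernstein profile $\alpha+\rho$. If it is dominated by that norm, the block has Jackson profile $\alpha+\rho$.

The *constants* of a block are the $C$ in its profiles, its basis constant, and the bounds for $\|g_k\|^{\pm1}$. We use three kinds of blocks, indexed by $N=2^n$. In the first two, $\rho<a\le\theta$, and
$$\gamma=\theta-\rho,\qquad\lambda=(\theta-a)/\gamma.$$
Thus the line $a+\lambda\alpha$ meets $\alpha+\rho$ at $(\gamma,\theta)$. These two kinds satisfy $\|f\|\ge\|\{c_k(f)\}\|_r$, and they contain a set $A$ of $N$ indices with
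$$\sigma_M(\mathbf 1_A)\ge N^a/4\qquad(0\le M\le\delta N^\lambda).\tag{7}$$
Here $\delta>0$ may depend on $\rho,a,\theta$, but not on $N$.

**Lemma 4.1** (tree blocks). *Let $\eta>0$, $\rho<a\le1-2\eta$ and $\max(a,\eta)\le\theta\le1$. There are blocks as just described with Jackson profile $\max(a+\lambda\alpha,\alpha+\rho)$, whose constants depend only on $\eta$ and $r$. If $1<r<\infty$, they are $C(\eta,r)$-isomorphic to $\ell_r^{2N-1}$.*

**Lemma 4.2** (merging blocks). *Let $\rho<a<1<\theta$. For all large $N$ there are blocks as just described with Jackson profile $\max(1,a+\lambda\alpha,\alpha+\rho)$, whose constants depend only on $r$.*

**Lemma 4.3** (tail blocks). *Let $0<b<\rho$ and $\kappa>1$. There are blocks with $\|f\|\le3\|\{c_k(f)\}\|_r$ and Bernstein profile $\min(b+\kappa\alpha,\alpha+\rho)$, each containing a vector $f$ with at most $4N^\kappa$ terms and*
$$c_N^\star(f)\ge1,\qquad\|f\|\le3N^b.\tag{8}$$
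*Their constants depend only on $r$. If $1<r<\infty$ and $b\ge2\eta>0$, they can instead be chosen $C(\eta,r)$-isomorphic to spaces $\ell_r^d$, with constants depending only on $\eta$ and $r$.*

*Proof of Theorem 4.1.* **Necessity.** Part 1 follows from Proposition 2.1 and Theorem 3.1. In a super-reflexive space $1<P\le Q<\infty$ by [14], which gives part 2.

In $\ell_r$ with $1<r\le2$, type $r$ gives $\beta(\mathcal S)\le1/r$. The basis is weakly null, so a subsequence is equivalent to the unit vector basis of $\ell_r$. Hence $\beta(\mathcal S)=1/r$, and $\rho=1/r$ by Theorem 3.1.

**Direct sums.** Let $X$ be the $\ell_r$-sum, or the $c_0$-sum if $r=\infty$, of a sequence of blocks with uniformly bounded constants. Their bases, listed consecutively, form a quasi-normed Schauder basis $\mathcal S$. A test inequality for $\mathcal S$ passes to each block with the same constant.

Conversely, suppose that $(\mathrm J_{\alpha,t})$ holds uniformly in the blocks and $t\ge\alpha+\rho$. Let $\Lambda$ have $k_\nu$ of its $k$ elements in block $\nu$. Using fewer than $\lceil mk_\nu/k\rceil$ terms there, we use fewer than $m$ terms in all. The error is at most
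$$C(k/m)^\alpha\,\|\{k_\nu^{t-\alpha}\}\|_r\le Ck^tm^{-\alpha}.$$

Suppose next that $(\mathrm B_{\alpha,t})$ holds uniformly and $0<t\le\alpha+\rho$; the case $t=0$ is trivial. Let $f\in\Sigma_n$ have components $f_\nu$ with $n_\nu$ terms. By Hölder's inequality,
$$\#\{k:|c_k(f)|>y\}\le\sum_\nu\big(Cn_\nu^\alpha\|f_\nu\|/y\big)^{1/t}\le\big(Cn^\alpha\|f\|/y\big)^{1/t}.$$
So in both cases the inequality passes to $\mathcal S$.

**Choice of blocks.** Let $(B,J)$ be as in part 1, with $\rho$ from Definition 2.1. We include all the spaces $\ell_r^N$. This ensures $B_{\mathcal S}\le\alpha+\rho\le J_{\mathcal S}$.

Take a supporting line $a+\lambda\alpha$ of $J$ at each positive rational point, and discard the lines lying below $\alpha+\rho$. Each remaining line has $\rho<a\le J(0)$ and $0\le\lambda<1$. It meets $\alpha+\rho$ at a point $(\gamma,\theta)$ located at or after its point of contact with $J$. Hence $\theta\ge J(0)$.

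- If $J(0)<1$, then $J(1-\rho)=1$ by straightness, so $\theta\le1$. For each line we include the tree blocks for all $N$, with $\eta=\min\{J(0),(1-J(0))/2\}$.
- If $J(0)=1$ and $\rho<1$, we include $\mathbb C^N$ for all $N$, with the norm $\max\{\|c\|_r,\max_l|\sum_{i\le l}c_i|\}$. Alternating signs and Lemma 3.1 give it the Jackson profile $\max(1,\alpha+\rho)$. These blocks force $J_{\mathcal S}\ge1$, which accounts for the lines with $\theta\le1$. For each line with $\theta>1$ we include the merging blocks, for all large $N$, of the lines $a'+\lambda\alpha$ with $a'<a$ rational and sufficiently close to $a$.
- If $\rho=1$, no line remains.

All these Jackson profiles lie below $J$. On the other hand, (7) shows that $(\mathrm J_{\alpha,t})$ for $\mathcal S$ implies $t\ge a+\lambda\alpha$ for every line used.

If $B(0)=\rho$, then $B(\alpha)=\alpha+\rho$ and nothing more is needed. Otherwise we include the tail blocks, for all $N$, of every line $b+\kappa\alpha$ above $B$ with rational $b\in(0,\rho)$ and rational $\kappa>1$. The infimum of these lines and $\alpha+\rho$ is $B$ on $(0,\infty)$. By (8), $(\mathrm B_{\alpha,t})$ for $\mathcal S$ implies $t\le b+\kappa\alpha$ for each of them.

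To handle $\alpha=0$, add one tail block for each $\nu\ge1$, with
$$B(0)<b_\nu<\rho,\qquad b_\nu\to B(0),\qquad\kappa_\nu=\nu+1,\qquad N=2^\nu.$$
By (8), these force $B_{\mathcal S}(0)\le B(0)$. At any fixed $\alpha$, all but finitely many of them have Bernstein profile at least $B(\alpha)$. The exceptions are finite-dimensional and affect only the constant.

It follows that $\mathcal S$ satisfies $(\mathrm J_{\alpha,J(\alpha)})$ and $(\mathrm B_{\alpha,B(\alpha)})$, and that its curves are exactly $B$ and $J$.

Under the conditions of part 2 we have $0<B(0)\le\rho\le J(0)<1$. We then use the second version of the tail blocks, with $2\eta=B(0)$. All blocks are uniformly isomorphic to spaces $\ell_r^d$, so $X$ is isomorphic to $\ell_r$. This completes parts 2 and 3. □

## 5. Construction of the blocks

The first norm is a discrete Sobolev norm of negative order, in the spirit of Babenko's basis [1], with basis vectors at all scales. The tail blocks are related to the method of [9] and to the examples with one-dimensional kernel in [13].

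*Proof of Lemma 4.1.* Index the coordinates by the dyadic intervals $I\subset[0,1)$ of levels $0,\dots,n$, where level $j$ means length $2^{-j}$. Put
$$\mu_K(c)=\sum_{I\subset K}|I|^{1-\theta}c_I,\qquad w_j=N^{a-\theta}2^{j\eta},\qquad Y_j(c)=w_j\big\|\{\mu_K(c)\}_{|K|=2^{-j}}\big\|_r,$$
and let $\|c\|$ be the $\ell_r$ norm of $(\|c\|_r,Y_0(c),\dots,Y_n(c))$. We shall use
$$w_j2^{-j(1-\theta)}\le2^{j(a+\eta-1)}\le2^{-j\eta}.\tag{9}$$
The $l$-th longest dyadic subinterval of $K$ has length at most $2|K|/l$. Hence any $h$ distinct intervals $I\subset K$ satisfy
$$\sum|I|^{1-\theta}\le(2/\theta)|K|^{1-\theta}h^\theta.\tag{10}$$

*Basis constant.* Order the tree recursively: left subtree, right subtree, root. Let $S$ be the projection onto a proper initial segment. The segment is a disjoint union of complete subtrees, with at most two roots on each level.

We have $\mu_K(Sc)\in\{0,\mu_K(c)\}$ unless $K$ contains the first omitted interval. There is at most one such $K$ on each level $j$, and for it
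$$w_j|\mu_K(Sc)|\le2\sum_{i>j}2^{-(i-j)\eta}Y_i(c).$$
Young's inequality bounds $\|S\|$.

*The profile at $0$.* Let $|\Lambda|=k$, and let $h_K$ count the members of $\Lambda$ inside $K$. On level $j$ we have $h_K\le2N2^{-j}$, so $h_K^\theta\le2(N2^{-j})^{\theta-a}h_K^a$. By (10) and $a\ge\rho$,
$$Y_j(\mathbf 1_\Lambda)\lesssim2^{j(a+\eta-1)}\|\{h_K^a\}\|_r\le2^{-j\eta}k^a.$$
Thus $\|\mathbf 1_\Lambda\|\lesssim k^a$. In particular the basis vectors have norm $\asymp1$.

*The profile at $\gamma$.* Let $1\le m\le k$ and $L=2k/m$. As long as possible, choose a minimal interval $R$ containing at least $L$ remaining members of $\Lambda$, and remove these members as a group $\Lambda_R$. There are at most $m/2$ groups, each of size at most $3L$, and fewer than $L$ members are left over. Put
$$d_R=|R|^{\theta-1}\sum_{I\in\Lambda_R}|I|^{1-\theta}\lesssim L^\theta,\qquad c=\mathbf 1_\Lambda-\sum_Rd_Rg_R.$$
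Then $\|c\|_r\lesssim m^\rho L^\theta$.

In $\mu_K(c)$, every group with $R\subset K$ cancels exactly. The other members of $\Lambda$ inside $K$ were all removed at the same step, or were all left over. So their number $h'_K$ is at most $3L$. Since $\sum h'_K\le k$ on each level, (9) and (10) give
$$Y_j(c)\lesssim2^{-j\eta}\|\{(h'_K)^\theta\}\|_r\lesssim2^{-j\eta}L^{\theta-\rho}k^\rho.$$
Hence $\|c\|\lesssim k^\theta m^{-\gamma}$.

*The lower bound.* Let $A$ be level $n$. Then $\mu_{[0,1)}(\mathbf 1_A)=N^\theta$ and $\|\mathbf 1_A\|\ge N^a$. Suppose that $h\in\Sigma_M$ and $\|\mathbf 1_A-h\|<N^a/4$. Then $\|h\|_r\le2N^a$ and $|\mu_{[0,1)}(h)|\ge N^\theta/2$. Since $\theta>\rho$, Hölder's inequality gives
$$|\mu_{[0,1)}(h)|\le C_{\theta,r}M^\gamma\|h\|_r.$$
So $M^\gamma\gtrsim N^{\theta-a}=N^{\lambda\gamma}$, which proves (7).

*The isomorphism.* For $r=2$ the norm is already Hilbertian. For $1<r<\infty$, let $\pi_j$ be the norm on $\ell_r$ of a functional $\mu_K$ of level $j$. Then
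$$\pi_j^{r'}=2^{-j(1-\theta)r'}+2\pi_{j+1}^{r'},\qquad\pi_n=N^{\theta-1}.$$
It follows that $2^{1-\rho}\pi_{j+1}\le\pi_j\le4\pi_{j+1}$. The numbers $q_j=w_j\pi_j$ therefore satisfy
$$1/4\le q_{j+1}/q_j\le2^{-\eta},\qquad q_n\le1.$$
Let $j_0$ be the first index with $q_{j_0}\le1$. Since $Y_j(c)\le q_j\|c\|_r$, the levels $j\ge j_0$ contribute $O(\|c\|_r)$ to the norm. If $j_0=0$ we are done. Otherwise $q_{j_0}>1/4$.

For $K$ of level $j_0$, let $c^K$ be the restriction of $c$ to the subtree of $K$, which has some dimension $d$. Any two hyperplanes of a normed space are isomorphic with an absolute constant. So there is a linear map $T_K$ into $\ell_r^{d-1}$ with
$$\|c^K\|_r\asymp|w_{j_0}\mu_K(c)|+\|T_Kc^K\|_r.$$
Take as new coordinates:

- the entries of all the $T_Kc^K$;
- the number $w_0\mu_{[0,1)}(c)$;
- for each $K$ of level $j<j_0$, with children $K'$ and $K''$, the numbers $c_K$ and $w_j(\mu_{K'}(c)-\mu_{K''}(c))$.

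There are $2N-1$ of them, and their $\ell_r$ norm is $O(\|c\|)$. For the reverse estimate, use
$$\mu_{K'},\ \mu_{K''}=\tfrac12\big(\mu_K-|K|^{1-\theta}c_K\pm(\mu_{K'}-\mu_{K''})\big).$$
By (9) and $2^{\eta+\rho-1}\le2^{-\eta}$, we get $Y_{j+1}\le2^{-\eta}(Y_j+2E_j)$ for $j<j_0$. Here $E_j$ is the $\ell_r$ norm of the new coordinates of the third kind on level $j$. Young's inequality now controls $Y_0,\dots,Y_{j_0}$. These in turn control the $\|c^K\|_r$, and hence $\|c\|$. □

*Proof of Lemma 4.2.* We use the following theorem of Bárány and Grinberg [2]: any finite sequence in the unit ball of an $N$-dimensional real normed space has signs for which all partial sums have norm at most $2N$.

Put $\varepsilon=N^{a-1}$, and take $N\ge4$ so large that $\varepsilon\le1-2^{1-\theta}$. Let $V_0=\{1,\dots,N\}$, with vectors $y_i=\varepsilon e_i\in\ell_1^N$. Let $V_{j+1}$ consist of all subsets $G\subset V_j$ with $|G|\ge2$, and put
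$$y_G=|G|^{-\theta}\sum_{v\in G}y_v.$$
By induction, using the $1/\theta$-triangle inequality for the second estimate,
$$\|y_v\|_1\le2^{(1-\theta)j}\varepsilon,\qquad\|y_v\|_{1/\theta}\le\varepsilon\qquad(v\in V_j).$$
Stop at a level $j_0$ with $2N2^{(1-\theta)j_0}\varepsilon\le1$.

Order the disjoint union of $V_0,\dots,V_{j_0}$ inductively. When $V_{j+1}$ is added, insert each $G$ directly after its last element, breaking ties arbitrarily. Define
$$\|c\|=\max\Big\{\|c\|_r,\ \max_z\Big\|\sum_{v\le z}c_vy_v\Big\|_1\Big\}.$$
The basis is normalized and monotone, so $(\mathrm J_{0,1})$ holds. By [2], every index set $A$ has signs giving norm at most $|A|^\rho+2N^a$. If $A\subset V_{j_0}$, the bound improves to $|A|^\rho$.

*The corner $(\gamma,\theta)$.* Let $1\le m\le k=|\Lambda|$ and $L=\lceil2k/m\rceil\le3k/m$. For $j<j_0$, split $\Lambda\cap V_j$ into consecutive groups of $L$ elements and a final shorter remainder. Approximate each full group $G$ by $L^\theta g_G$. This uses at most $m/2$ terms.

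A group and its approximant have the same image in $\ell_1^N$. At any cut $z$, at most one group or remainder from each level is unfinished. So the partial sums of the error have norm at most $L\varepsilon\sum_j2^{(1-\theta)j}\le L$. The $\ell_r$ norm of the error is at most $k^\rho+m^\rho L^\theta$.

By Lemma 3.1, $\Lambda\cap V_{j_0}$ can be approximated by fewer than $m/2$ terms with error $O(km^{\rho-1})$. Altogether,
$$\sigma_{m-1}(\mathbf 1_\Lambda)\le Cm^\rho(3k/m)^\theta.\tag{11}$$

*The corner $(\alpha_1,1)$*, where $\alpha_1=(1-a)/\lambda<1-\rho$. Put $H=m^{1/\lambda}$. We need the bound $CkH^{a-1}=Ckm^{-\alpha_1}$. If $H\le N$, it follows from $\|\mathbf 1_\Lambda\|\le\max(k^\rho,kN^{a-1})$ and $m\le k$.

If $H>N$, apply Lemma 3.1 with the least $l\ge0$ such that $2^{-l}k\le H/3$. The rounding error vanishes when $l=0$. Otherwise it is $O((k/H)(H^\rho+N^a))=O(kH^{a-1})$. By (11),
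$$2^l\sigma_{m-1}(\mathbf 1_{\Lambda'})\le C2^l(3|\Lambda'|/H)^\theta H^a\le3CkH^{a-1}.$$

*The lower bound.* Let $A=V_0$, and suppose that $h\in\Sigma_M$ and $\|\mathbf 1_A-h\|<N^a/4$. Put $y=\sum_vh_vy_v$. Then $\|h\|_r\le2N^a$, so
$$\|y\|_{1/\theta}\le\varepsilon\|h\|_{1/\theta}\le2\varepsilon M^\gamma N^a.$$
Also $\|y-\varepsilon(1,\dots,1)\|_1<\varepsilon N/4$. Hence at least $N/2$ coordinates of $y$ have modulus at least $\varepsilon/2$, and $\|y\|_{1/\theta}\ge(\varepsilon/2)(N/2)^\theta$. Comparing the two estimates proves (7). □

*Proof of Lemma 4.3.* Start with $\mathbb C^N$ under the norm
$$\max\Big\{\|c\|_{r'},\ N^{-b}\max_l\Big|\sum_{i\le l}c_i\Big|\Big\}.$$
For the second version, start instead with the tree block having $(1-\rho,1-b,1)$ in place of $(\rho,a,\theta)$. In both cases
$$\|c\|\ge\|c\|_{r'},\qquad\|\mathbf 1_\Lambda\|\lesssim|\Lambda|^{1-b},\qquad\Big|\sum c_i\Big|\le N^b\|c\|.$$
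So the dual space $E$ has a basis $x_1,\dots,x_M$, with $N\le M\le2N$ and bounded basis constant, such that
$$k^bd_k^\star\lesssim\Big\|\sum d_ix_i\Big\|\le\|d\|_r,\qquad\Big\|\sum x_i\Big\|\le N^b.\tag{12}$$

Put $\gamma=(\rho-b)/(\kappa-1)$ and $\theta=\gamma+\rho$, so that the profile has its corner at $(\gamma,\theta)$. Choose an integer $L\ge L_0:=\lceil N^{\kappa-1}\rceil$ so large that $L^{-\gamma}\|d\|_r\le\|\sum d_ix_i\|$ for all $d$. Set
$$u_0=1,\qquad u_l=\big(l^{-r\gamma}-(l+1)^{-r\gamma}\big)^{1/r}\qquad(1\le l<L).$$
This sequence decreases, and
$$\sum_{l=j}^{L-1}u_l^r=j^{-r\gamma}-L^{-r\gamma}\qquad(1\le j\le L).$$
Summing from $\lceil l/2\rceil$ to $l$ shows that $u_l\le(2/l)^\theta$ for $l\ge1$.

The block is $E\oplus_r\ell_r^{M(L-1)}$, with the lexicographically ordered basis
$$g_{i0}=\Big(x_i,-\sum_{l\ge1}u_le_{il}\Big),\qquad g_{il}=(0,e_{il})\quad(1\le l<L).$$
The vector $f=(\sum d_ix_i,z)$ has coefficients
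$$c_{il}=p_{il}+z_{il},\qquad p_{il}=d_iu_l,\qquad z_{i0}=0.$$
Thus $\|f\|\le3\|c\|_r$. A partial sum of $f$ consists of a partial sum in $E$, a restriction of $z$, and at most one unfinished tail of norm at most $|d_i|$. So the basis constant is bounded, and the basis is quasi-normed by (12).

Let $\|f\|=1$, so that $z_k^\star\le k^{-\rho}$. By (12) and $1/b\ge r$,
$$\#\{|p_{il}|>y\}\le\sum_l(Cu_l/y)^{1/b}\le2(C/y)^{1/b}.$$
Since $c_k^\star\le p^\star_{\lceil k/2\rceil}+z^\star_{\lceil k/2\rceil}$, this proves $(\mathrm B_{0,b})$.

Suppose further that $f\in\Sigma_n$. If $d_i\ne0$, let $n_i\ge1$ be the number of non-zero coefficients in row $i$. At the other positions of that row, $|z_{il}|=|d_i|u_l$. Hence
$$\sum_l|z_{il}|^r\ge|d_i|^r\big(n_i^{-r\gamma}-L^{-r\gamma}\big).$$
By the choice of $L$, we get $\sum_i|d_i|^rn_i^{-r\gamma}\le2$. Hölder's inequality gives $\|d\|_{1/\theta}\le2n^\gamma$. Therefore
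$$\#\{|p_{il}|>y\}\le3\sum_i(|d_i|/y)^{1/\theta}\le3(2n^\gamma/y)^{1/\theta}.$$
For $k\le n$ we obtain
$$c_k^\star\le2(6/k)^\theta n^\gamma+(2/k)^\rho\le C6^\gamma n^\gamma k^{-\theta},$$
which is the estimate at the corner.

Finally, take $c_{il}=u_l$ for $l<L_0$, and $c_{il}=0$ otherwise. This vector has at most $4N^\kappa$ terms, and at least $N$ of them equal $1$. Its norm is at most $N^b+M^\rho L_0^{-\gamma}\le3N^b$. □

## 6. Examples

Theorem 4.1 gives a basis of Hilbert space with
$$J(\alpha)=\alpha+\tfrac12+\big(\tfrac12-\alpha\big)_+^2,\qquad B(\alpha)=\alpha+\tfrac12-\frac1{4(1+\alpha)}.$$
It also gives a basis of some Banach space with $B(\alpha)=\alpha$ and $J(\alpha)=\sqrt{1+\alpha^2}$. This $J$ is not straight, so the assumption $P(\mathcal S)>1$ cannot be removed from Theorem 3.1.

By Definition 2.1, once the two curves meet they coincide from there on. The meeting point can be prescribed.

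**Corollary 1.** *For every $\alpha_0>0$, Hilbert space has a quasi-normed Schauder basis for which (1) holds for all $\alpha>\alpha_0$ and all $s$, while for $\alpha<\alpha_0$ the class $\mathcal A_s^\alpha$ is not equal, with equivalent quasi-norms, to any $\mathcal K_s^\tau$.*

*Proof.* Apply Theorem 4.1 with $J(\alpha)=\alpha+\frac12$ and $B(\alpha)=\alpha+\frac12-\frac14(1-\alpha/\alpha_0)_+$. For $\alpha>\alpha_0$ use Lemma 2.1. For $\alpha<\alpha_0$ we have $B(\alpha)<J(\alpha)$. □

For a quasi-greedy basis of Hilbert space, (2) holds with $p=q=2$, and (1) follows [11, Corollary 3]. The last example shows that (1), even for all parameters, implies neither half of this sandwich.

Let $G_mf$ retain $m$ largest coefficients of $f$. The greedy class $\mathcal G_s^\alpha$ is defined like $\mathcal A_s^\alpha$, with $\|f-G_mf\|$ in place of $\sigma_m(f)$. A basis is democratic if $\|\mathbf 1_A\|\asymp\|\mathbf 1_{A'}\|$ whenever $|A|=|A'|$.

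**Corollary 2.** *Let $2<q<\infty$. Hilbert space has a quasi-normed Schauder basis satisfying (1) for all $\alpha>0$ and $0<s\le\infty$, such that:*

1. *$Q(\mathcal S)=q$;*
2. *the basis is not democratic, and the upper estimate in (2) fails for $p=2$;*
3. *$\mathcal G_s^\alpha$ is a proper subset of $\mathcal A_s^\alpha$ for all $\alpha$ and $s$.*

*Proof.* Take $r=2$. For each $\nu\ge1$, include the following three blocks in an orthogonal sum:

- a tree block with $a_\nu=\theta_\nu=\frac12+\frac1{\nu+3}$, $\eta=1/8$, and $N_\nu$ so large that $N_\nu^{a_\nu-1/2}\ge4^\nu$;
- the space $\ell_2^{N_\nu}$;
- a tail block of the second version, with $b=1/q$, $\kappa=\nu+1$ and $N=2^\nu$.

The corners of the profiles tend to $\alpha=0$. So for each $\alpha>0$, all but finitely many blocks have both profiles equal to $\alpha+1/2$ at that point. The direct sum argument and Lemma 2.1 give (1). The tail blocks give $Q(\mathcal S)=q$.

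Let $A_\nu$ be the last level of the $\nu$-th tree, and let $A'_\nu$ index $\ell_2^{N_\nu}$. Then
$$\|\mathbf 1_{A_\nu}\|\ge4^\nu N_\nu^{1/2}=4^\nu\|\mathbf 1_{A'_\nu}\|,$$
which proves 2.

For 3, fix $\alpha$ and put
$$f=\sum_\nu2^{-\nu}N_\nu^{-\alpha-1/2}\big(\mathbf 1_{A_\nu}+2\cdot\mathbf 1_{A'_\nu}\big).$$
With $1/\tau=\alpha+1/2$, the $\nu$-th term has $\mathcal K_s^\tau$ quasi-norm $O(2^{-\nu})$. Hence $f\in\mathcal A_s^\alpha$ for every $s$. For $m\le N_\nu$, thresholding selects no index of $A_\nu$. By orthogonality of the blocks,
$$\|f-G_mf\|\ge2^\nu N_\nu^{-\alpha}\qquad(1\le m\le N_\nu).$$
Thus $f\notin\mathcal G_\infty^\alpha$, and so $f$ lies in no $\mathcal G_s^\alpha$. □

**Remark 6.1.** Corollary 2 shows that the greediness assumptions in [11, Propositions 4.2 and 4.3] cannot be dropped, even in Hilbert space and even when the embeddings hold along the entire line.
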